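\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PM}{\mathcal{P}(M)}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}

\title{Strong chains and Whitney perturbations: a $C^{\infty}$ connecting lemma for control systems without fixed points and a counterexample to $C^{1}$ closing on $\R^{4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For complete smooth control-affine systems with at least one input and without fixed points, on compact or non-compact manifolds, a connecting lemma is proved in the Whitney $C^{\infty}$ topology. One arbitrarily small perturbation turns all controlled chains with a suitable jump function into trajectories. No rank condition is assumed, and the compact convex control range is not changed. Hence such a system is strongly chain controllable if and only if it lies in the closure of the controllable systems. Without inputs even the $C^{1}$ closing lemma fails: on $\R^{n}$, $n\geq4$, we construct a smooth vector field with a nonwandering point and with a Whitney $C^{1}$ neighborhood in which no vector field has a zero or a periodic orbit.
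\end{abstract}

\noindent\textit{Keywords:} strong chain control set, connecting lemma, closing lemma, Whitney topology

\noindent\textit{MSC:} 93B05, 37B20, 37C20

\section{Introduction}

This paper asks what strong chain controllability says about actual trajectories of control-affine systems
\begin{equation}
\dot{x}(t)=X_{0}(x(t))+\sum_{i=1}^{m}u_{i}(t)X_{i}(x(t)),\quad u\in\U. \label{system}
\end{equation}
The vector fields are smooth on a connected manifold $M$ of dimension $n\geq1$, which has no boundary and need not be compact. The set $\U$ consists of the measurable functions with values in a fixed compact convex set $\Omega\subset\R^{m}$ with $0\in\inter\Omega$. We identify the system with $X=(X_{0},\ldots,X_{m})$ and write $\varphi(t,x,u)$ for its solutions. The system is \emph{complete} if these exist for all $t\in\R$, and \emph{controllable} if every point can be steered exactly to every other point. A \emph{fixed point} is a common zero of $X_{0},\ldots,X_{m}$.

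Colonius and Santana \cite{CS} introduced strong chain controllability. As in Hurley \cite{Hurley}, the jumps of a chain are bounded by an arbitrary positive continuous function instead of a constant. They showed that the resulting strong chain control sets are preserved by topological conjugacies, and they used this to transfer affine systems on $\R^{n}$ to a hemisphere of the Poincar\'{e} sphere. Their Example 2 shows that a strong chain control set can lie strictly between a control set and a chain control set. The perturbations which correspond to jump functions are those which are small in a Whitney topology, and it is easy to see that their trajectories yield chains. The problem is the converse.

In the theory of dynamical systems, converse results of this kind are the $C^{1}$ closing and connecting lemmas of Pugh \cite{Pugh67}, Hayashi \cite{Hayashi}, and Bonatti and Crovisier \cite{BC}; cf.\ the survey by Anosov and Zhuzhoma \cite{AZ}. On non-compact manifolds the $C^{1}$ closing lemma is proved for nonwandering points with a nonvoid $\alpha$- or $\omega$-limit set \cite{Pugh67,PR}. Peixoto and Pugh \cite{PP} close chains of planar flows with hyperbolic equilibria. Non-compact counterexamples are due to Gutierrez \cite{Gut} for $C^{2}$ closing and to Pugh \cite{Pugh92} for $C^{1}$ connecting.

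For control systems, Sussmann \cite{Suss} showed that controllability persists under Whitney $C^{1}$-small perturbations, and Lobry \cite{Lobry} showed that it is generic for conservative systems on compact manifolds. Compact chain control sets have been identified with closures of control sets under accessibility together with a further hypothesis. This is either hyperbolicity (cf.\ Kawan \cite{Kawan}) or, for generic size of the control range, an inner-pair condition (Colonius and Kliemann \cite[Chapter 4]{CK}, Gayer \cite{Gayer}).

We prove two results which show that the presence of a single input decides the problem.

First, let $m\geq1$ and let $X$ be complete and without fixed points. Theorem \ref{Theorem_connect} provides a jump function $\varepsilon$ and an arbitrarily Whitney $C^{\infty}$-small perturbation which realizes every controlled $(\varepsilon,1)$-chain of $X$ by a trajectory, with the same points and the same times. No accessibility, hyperbolicity or compactness is assumed. It follows that $X$ is strongly chain controllable on $M$ exactly when it lies in the closure of the controllable systems (Theorem \ref{Theorem_closure}). Absence of fixed points, which is also the hypothesis of Jurdjevic and Sallet \cite{JS} for affine systems, is an open and dense condition. A scalar example shows that it cannot simply be omitted. On non-compact manifolds it can be omitted if one small input is added.

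Second, let $m=0$. Theorem \ref{Theorem_counter} gives a vector field on $\R^{n}$, $n\geq4$, with a nonwandering, hence strongly chain recurrent, point such that no Whitney $C^{1}$-small perturbation has any periodic orbit. Thus the condition on limit sets in Pugh's closing lemma cannot be removed. We know of no earlier example of this kind.

The connecting lemma meets two obstacles. The first is visible in the strongly chain controllable system $\dot{x}=u$, $\dot{y}=x^{2}$. No enlargement of $\Omega$ makes it controllable. The perturbation $\dot{y}=x^{2}+c$ makes it controllable for $c<0$ and destroys all recurrence for $c>0$. In general there are infinitely many sign conditions of this type, and one perturbation has to satisfy all of them. We find it in a free nilpotent Lie algebra. The second obstacle is that the Lie brackets need not span the tangent space. The missing directions are produced by an oscillating term. Its amplitude must be smaller than a high power of its wavelength, so its effect is much smaller than the side effects of the controls which activate it. The nilpotent result allows us to cancel these side effects up to any given order.

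Two classical ideas enter. Averaging a vector field over its conjugates is a standard device for unbounded controls; cf.\ Agrachev \cite{Agr}. We carry it out with a small margin in bounded controls by means of the theorem of Hobby and Rice \cite{HR}. Generating motion by resonant oscillations follows the averaging method of Kurzweil and Jarn\'{\i}k \cite{KJ}.

Section \ref{Section2} fixes the topologies and states the cited results. Section \ref{Section3} compares reachable sets on nilpotent groups. Section \ref{Section4} constructs the perturbation and proves the connecting lemma. Section \ref{Section5} derives the consequences for strong chain control sets. Section \ref{Section6}, which is independent of Sections \ref{Section3}--\ref{Section5}, contains the counterexample for flows.

\textbf{Notation.} The set of continuous functions $M\rightarrow(0,\infty)$ is $\PM$. For a compact subset $F$ of a normed space, $F^{\rho}$ is its closed $\rho$-neighborhood. We put $V=\R^{m+1}$, with basis $e_{0},\ldots,e_{m}$ and elements $w=(w_{0},\ldots,w_{m})$. Solutions of a second system $X'$ are denoted by $\varphi'$.

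\section{Preliminaries\label{Section2}}

The first subsection relates chains to Whitney neighborhoods. The second collects facts on invariant systems on Lie groups.

\subsection{Strong chains and Whitney topologies}

Fix a complete Riemannian metric on $M$ with distance $d$ and connection $\nabla$. For $\varepsilon\in\PM$ and $T>0$, a \emph{controlled $(\varepsilon,T)$-chain} from $x_{0}$ to $x_{k}$ consists of points $x_{j}$, controls $u_{j}\in\U$ and times $T_{j}\geq T$ with
\[
d(\varphi(T_{j},x_{j},u_{j}),x_{j+1})<\varepsilon(\varphi(T_{j},x_{j},u_{j})),\quad j=0,\ldots,k-1,
\]
where $k\geq1$. If such chains from $x$ to $y$ exist for all $\varepsilon$ and $T$, then $x$ is \emph{strongly chain controllable} to $y$. By \cite[Lemma 2]{Hurley} this does not depend on the metric. A \emph{strong chain control set} \cite{CS} is a maximal nonvoid set $E^{\ast}$ in which this holds for all pairs of points and through each point of which there passes an entire trajectory in $E^{\ast}$. For control sets, the maximal sets of approximate controllability, we refer to \cite{CK}.

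For $0\leq r<\infty$ the Whitney $C^{r}$ topology on the space of smooth systems has the basis
\[
\mathcal{N}_{r}(X,\alpha)=\{X'\mid|\nabla^{k}(X_{i}'-X_{i})|<\alpha\text{ on }M\text{ for all }i\text{ and }k\leq r\},\quad\alpha\in\PM.
\]
Together these sets generate the Whitney $C^{\infty}$ topology. A partition of unity shows that for all $r$ and $\alpha$ there is a smooth function $\sigma>0$ with $|\nabla^{k}\sigma|<\alpha$ for $k\leq r$.

\begin{lemma}
\label{Lemma_easy}Let $X$ be complete, $\varepsilon\in\PM$ and $T>0$. Then all systems $X'$ in some Whitney $C^{0}$ neighborhood of $X$ are complete and satisfy
\[
d(\varphi(t,x,u),\varphi'(t,x,u))<\varepsilon(\varphi(t,x,u))\text{ for }|t|\leq2T,\ x\in M,\ u\in\U.
\]
Hence every trajectory of $X'$ of duration at least $T$ yields a controlled $(\varepsilon,T)$-chain of $X$ with the same end points.
\end{lemma}

\begin{proof}
For compact $C\subset M$ the set $\varphi([-2T,2T]\times C\times\U)$ is compact, since $\U$ is weak$^{\ast}$ compact and $\varphi$ is continuous \cite[Chapter 4]{CK}. Take a locally finite cover of $M$ by compact sets $C_{k}$, and let $L_{k}$ be the closed $1$-neighborhood of $\varphi([-2T,2T]\times C_{k}\times\U)$. If $L_{k}$ meets a given compact set, then reversing time shows that $C_{k}$ meets a compact set independent of $k$. So the $L_{k}$ are locally finite. By Gronwall's inequality there is $\alpha_{k}>0$ such that, whenever $|X_{i}'-X_{i}|<\alpha_{k}$ on $L_{k}$, the solutions of $X'$ starting in $C_{k}$ stay in $L_{k}$ for $|t|\leq2T$ and satisfy the estimate. Choose $\alpha\in\PM$ with $\alpha\leq\alpha_{k}$ on $L_{k}$. For the last assertion cut the trajectory into pieces with durations in $[T,2T]$.
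\end{proof}

\subsection{Invariant systems on Lie groups}

Let $G$ be a connected Lie group with normed Lie algebra $\g$. For bounded measurable $v:[0,t]\rightarrow\g$, let $\Sigma(v)=\gamma(t)$, where $\dot{\gamma}=\gamma v$ and $\gamma(0)=e$. We call $v$ the velocity of $\gamma$. For compact $F\subset\g$ put
\[
R_{t}(F)=\{\Sigma(v)\mid v:[0,t]\rightarrow F\}.
\]
Then $R_{s+t}(F)=R_{s}(F)R_{t}(F)$, and the union of these sets over bounded $t$ is relatively compact. Measurable selection gives $\pi R_{t}(F)=R_{t}(\pi F)$ for a homomorphism $\pi$. The paths $s\mapsto\gamma(s)\exp(sy/t)$ with small $y\in\g$ show that
\begin{equation}
R_{t}(F)\subset\inter R_{t}(F^{\rho})\text{ for }t,\rho>0. \label{interior}
\end{equation}
We cite the following results of Krener \cite{Krener}, Sussmann and Jurdjevic \cite{SJ}, and Hobby and Rice \cite{HR}, respectively.

\begin{theorem}
\label{Theorem_cited}(i) Suppose that a set $F$ generates the Lie algebra $\g$, and let $L=\dim\g$. Then every neighborhood of $e$ contains a point $\exp(t_{1}v_{1})\cdots\exp(t_{L}v_{L})$ with $v_{l}\in F$, $t_{l}>0$, at which this product is a local diffeomorphism in $(t_{1},\ldots,t_{L})$.

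(ii) If the differences of elements of a compact set $F$ generate $\g$, then $R_{t}(F)$ has nonvoid interior for every $t>0$.

(iii) For $f_{1},\ldots,f_{J}\in L^{1}([0,t],\R)$ there is a step function $\varsigma:[0,t]\rightarrow\{-1,1\}$ with at most $J$ sign changes such that $\int_{0}^{t}\varsigma f_{j}=0$ for all $j$.
\end{theorem}

Let $\n=\n_{1}\oplus\cdots\oplus\n_{K}$ be the free nilpotent Lie algebra of step $K$ over $\n_{1}=V$, and let $N$ be its simply connected group. We write $v^{(j)}$ for the component of $v\in\n$ in $\n_{j}$. Substituting $X_{i}$ for $e_{i}$ in $v\in\n_{j}$ gives a vector field $X_{v}$, which depends linearly on $v$. In particular $X_{w}=\sum_{i=0}^{m}w_{i}X_{i}$ for $w\in V$. The next lemma is a form of the Chen--Fliess expansion \cite{Fliess}.

\begin{lemma}
\label{Lemma_Chen}Let $X$ be a system on an open subset of $\R^{n}$. There are continuous maps $F_{x_{0},\tau}:N\rightarrow\R^{n}$ such that, for $v:[0,b]\rightarrow\n$, the solution of
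\[
\dot{x}=\sum_{j=1}^{K}\tau^{j}X_{v^{(j)}(t)}(x),\quad x(0)=x_{0},
\]
satisfies $x(b)=F_{x_{0},\tau}(\Sigma(v))+O(\tau^{K+1})$ as $\tau\rightarrow0$. This is uniform for $x_{0}$ in a compact set and bounded $b$ and $\Vert v\Vert_{\infty}$.
\end{lemma}

\begin{proof}
Realize $\n$ and $N$ in the tensor algebra of $V$ truncated above degree $K$. There
\[
\Sigma(v)=1+\sum_{k=1}^{K}\int_{0<t_{1}<\cdots<t_{k}<b}v(t_{1})\cdots v(t_{k})\,dt_{1}\cdots dt_{k}.
\]
Let $F_{x_{0},\tau}$ be the linear map sending $e_{i_{1}}\cdots e_{i_{j}}$ to $\tau^{j}(X_{i_{1}}\cdots X_{i_{j}}\mathrm{id})(x_{0})$. Denote the right-hand side of the equation by $Z_{t}$, and iterate the identity $f(x(t))=f(x_{0})+\int_{0}^{t}(Z_{s}f)(x(s))\,ds$ a total of $K+1$ times, starting with $f=\mathrm{id}$. The terms of degree at most $K$ in $\tau$ add up to $F_{x_{0},\tau}(\Sigma(v))$. All other terms, including the remainder, contain the factor $\tau^{K+1}$.
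\end{proof}

\section{Reachable sets on nilpotent groups\label{Section3}}

In this section $G$ is simply connected and nilpotent, and quotients of $\g$ carry the quotient norm. We show that adding suitable brackets to the generators converts a small margin in the control values into a margin in all directions of $\g$. For linear maps $A,B:V\rightarrow\g$ we write $A\equiv B$ if $A-B$ takes values in $[\g,\g]$.

The first lemma says that a bounded number of bounded jumps can be absorbed by a long trajectory.

\begin{lemma}
\label{Lemma_absorb}Let $F\subset\g$ and $Q\subset G$ be compact with $e\in Q$, and let $J\in\mathbb{N}$ and $\rho>0$. There is $T>0$ such that
\[
QR_{t_{1}}(F)QR_{t_{2}}(F)\cdots QR_{t_{J}}(F)Q\subset R_{t}(F^{\rho})
\]
whenever $t_{j}\geq0$ and $t=t_{1}+\cdots+t_{J}\geq T$.
\end{lemma}

\begin{proof}
We use induction on $\dim\g$, the case $\g=0$ being trivial. Let $\mathfrak{z}$ be the center, and let $T_{1}$ be the time obtained for $\g/\mathfrak{z}$ and $\rho/2$. For $t\geq T_{1}$ cut $[0,t]$ into intervals with lengths $s\in[T_{1},2T_{1}]$. An element of the left-hand side splits accordingly into factors of the same form. At most $J+1$ of them involve one of the given elements of $Q$, and the others lie in $R_{s}(F)$. By the choice of $T_{1}$, each exceptional factor lies in $R_{s}(F^{\rho/2})\exp y$ for some $y\in\mathfrak{z}$. Since $s\leq2T_{1}$, the norm of $y$ is bounded independently of $t$. Hence the product equals $\Sigma(v)\exp z$, where $v:[0,t]\rightarrow F^{\rho/2}$ and $z\in\mathfrak{z}$ is bounded independently of $t$. This is $\Sigma(v+z/t)$, which lies in $R_{t}(F^{\rho})$ for large $t$.
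\end{proof}

Next a small margin is amplified to an arbitrarily large margin in one central direction.

\begin{lemma}
\label{Lemma_amplify}Suppose that $\g$ is not abelian. There is a central element $0\neq C\in[\g,\g]$ with the following property. For every linear map $A_{1}:V\rightarrow\g$, every compact $W\subset V$ and all $\rho,D>0$ there is a linear map $A\equiv A_{1}$ such that, for every compact $Q\subset G$ and all sufficiently large $t$,
\[
QR_{t}(AW)\exp(\pm DtC)\subset R_{t}((A_{1}W)^{\rho}).
\]
\end{lemma}

\begin{proof}
Let $\mathfrak{a}$ be a maximal abelian ideal. The center of $\g/\mathfrak{a}$ is nontrivial, so there is $Z\notin\mathfrak{a}$ with $[Z,\g]\subset\mathfrak{a}$. The ideal $\mathfrak{a}+\R Z$ is not abelian. Its derived algebra $[Z,\mathfrak{a}]$ is therefore a nonzero ideal of $\g$ and meets the center nontrivially. Choose $Y\in\mathfrak{a}$ with $|Y|=1$ such that $C:=[Z,Y]$ is central and nonzero. Put
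\[
H=4D/\rho,\quad z=\exp(HZ),\quad\Delta=\tfrac{1}{2}(\Ad(z)A_{1}-A_{1}),\quad A=A_{1}+\Delta.
\]
Then $\Delta$ takes values in $\mathfrak{a}\cap[\g,\g]$, and $\Ad(z)Y=Y+HC$.

Let $\gamma$ start in $e$ with velocity $Aw$, where $w:[0,t]\rightarrow W$, and let $\kappa=\pm\rho/2$. Theorem \ref{Theorem_cited}(iii) gives $\varsigma$ with at most $\dim\mathfrak{a}+1$ sign changes and
\begin{equation}
\int_{0}^{t}\varsigma=0,\qquad\int_{0}^{t}\varsigma\Ad(\gamma)(\Delta w+\kappa Y)=0. \label{balance}
\end{equation}
Define $v=A_{1}w-\kappa Y$ where $\varsigma=-1$, and $v=\Ad(z)(A_{1}w+\kappa Y)$ where $\varsigma=1$. Then
\[
v=Aw+b,\qquad b=\varsigma(\Delta w+\kappa Y)+\tfrac{1}{2}(1+\varsigma)\kappa HC\in\mathfrak{a}.
\]
Since $\mathfrak{a}$ is an abelian ideal, the path $s\mapsto\exp\left(\int_{0}^{s}\Ad(\gamma)b\right)\gamma(s)$ has velocity $v$. Thus (\ref{balance}) yields $\Sigma(v)=\gamma(t)\exp(\pm DtC)$.

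On the other hand, $\Sigma(v)$ is a product of at most $\dim\mathfrak{a}+2$ factors in $R_{t_{j}}(F)$ or $zR_{t_{j}}(F)z^{-1}$, where $F=(A_{1}W)^{\rho/2}$ and $\sum t_{j}=t$. The assertion follows from Lemma \ref{Lemma_absorb}, applied with $\rho/2$ and the compact set $Q\cup Qz\cup\{e,z,z^{-1}\}$.
\end{proof}

\begin{proposition}
\label{Proposition_nil}Let the image of the linear map $B:V\rightarrow\g$ generate $\g$, let $W\subset V$ be compact and nonvoid, and let $\rho>0$. There are a linear map $A\equiv B$ and $\rho',T>0$ with
\[
R_{t}((AW)^{\rho'})\subset R_{t}(B(W^{\rho}))\text{ for all }t\geq T.
\]
\end{proposition}

\begin{proof}
Abbreviate $S_{t}=R_{t}(B(W^{\rho}))$. If $\g$ is abelian, then $B$ is surjective and we take $A=B$. Otherwise we use induction on $\dim\g$, with $C$ from Lemma \ref{Lemma_amplify}.

\textbf{Step 1:} Apply the induction hypothesis to $\g/\R C$ and lift the resulting map to $A_{1}\equiv B$. This gives $\rho_{1},T_{1}>0$ such that for $t\geq T_{1}$ every $g\in R_{t}((A_{1}W)^{\rho_{1}})$ satisfies $g\exp(sC)\in S_{t}$ for some $s\in\R$. For $t\leq2T_{1}$ these numbers $s$ are bounded. By cutting longer trajectories into such pieces we achieve $|s|\leq Dt$ with a constant $D>0$.

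Let $A$ be given by Lemma \ref{Lemma_amplify} for $A_{1},W,\rho_{1},D$. For every compact $Q$, all large $t$ and every $g\in QR_{t}(AW)$ we then find
\begin{equation}
s_{+}\in[0,2Dt]\text{ and }s_{-}\in[-2Dt,0]\text{ with }g\exp(s_{\pm}C)\in S_{t}. \label{signs}
\end{equation}

\textbf{Step 2:} By Theorem \ref{Theorem_cited}(ii) there are $g_{0}\in G$ and $c>0$ with $g_{0}\exp([-c,c]C)\subset S_{1}$. Fix a compact neighborhood $Q_{0}$ of $e$, and let $Q$ be the closure of $g_{0}^{-1}Q_{0}R_{1}(AW)$. If $g\in Q_{0}R_{t}(AW)$, then $g_{0}^{-1}g\in QR_{t-1}(AW)$. Hence (\ref{signs}) gives $T_{2}$ such that for $t\in[T_{2},2T_{2}]$ and every such $g$ there are $s_{-}\leq0\leq s_{+}$ with
\begin{equation}
|s_{\pm}|\leq4DT_{2},\qquad g\exp((s_{\pm}+[-c,c])C)\subset S_{1}S_{t-1}=S_{t}. \label{intervals}
\end{equation}
Choose $\rho'>0$ so small that $R_{t}((AW)^{\rho'})\subset Q_{0}R_{t}(AW)$ for $t\leq2T_{2}$.

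\textbf{Step 3:} Let $g\in R_{t}((AW)^{\rho'})$ with $t\geq T_{2}$. Write $g$ as a product of $k\geq t/(2T_{2})$ factors with durations in $[T_{2},2T_{2}]$, and apply (\ref{intervals}) to each. Choose $s_{+}$ if the sum of the previous choices is negative, and $s_{-}$ otherwise. The total $s$ satisfies $|s|\leq4DT_{2}$, and $g\exp((s+[-kc,kc])C)\subset S_{t}$ because $C$ is central. If $t$ is so large that $kc\geq4DT_{2}$, it follows that $g\in S_{t}$.
\end{proof}

On a non-compact manifold the available margin depends on the point. The following form of the result allows for this.

\begin{theorem}
\label{Theorem_nil}Let $W\subset V$ be compact and nonvoid, $K\in\mathbb{N}$ and $\rho\in\PM$. There are linear maps $\Phi_{x}:V\rightarrow\n$, depending smoothly on $x\in M$, with $(\Phi_{x}w)^{(1)}=w$ and
\[
R_{t}(W)\subset\inter R_{t}(\Phi_{x}(W^{\rho(x)}))\text{ in }N\text{ for all }t\geq1,\ x\in M.
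\]
\end{theorem}

\begin{proof}
Take a smooth locally finite partition of unity $(\chi_{k})_{k\geq1}$ with compact supports, and numbers $\rho_{1}>\rho_{2}>\cdots>0$ with $\rho_{k}\leq\rho$ on the support of $\chi_{k}$. Apply Proposition \ref{Proposition_nil} to the inclusion $V\subset\n$, the set $W^{\rho_{k+1}}$ and the margin $\rho_{k}-\rho_{k+1}$. By freeness the resulting map $A$ extends to an endomorphism of $\n$. It differs from the identity by terms which raise the degree, so it is an automorphism. By (\ref{interior}) its inverse $\Psi_{k}$ satisfies
\begin{equation}
R_{t}(W^{\rho_{k+1}})\subset\inter\Psi_{k}R_{t}(W^{\rho_{k}}) \label{Psi}
\end{equation}
for all $t\geq T_{k}$, with some $T_{k}>0$.

Let $D_{s}$, $s>0$, be the automorphism which multiplies $\n_{j}$ by $s^{j}$. For $F\subset V$ one has $D_{s}R_{t}(F)=R_{st}(F)$. So $\Psi_{k,s}:=D_{s}\Psi_{k}D_{s}^{-1}$ satisfies (\ref{Psi}) for $t\geq sT_{k}$, and we may assume $T_{k}=1$. The family $\Psi_{k,s}$ is polynomial in $s$ with $\Psi_{k,0}=\mathrm{id}$. For $t\geq1$ it satisfies (\ref{Psi}) if $s\in(0,1]$, and it satisfies (\ref{Psi}) without the interior if $s=0$.

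Let $\Phi_{x}$ be the restriction to $V$ of the locally finite product $\cdots\Psi_{2,\chi_{2}(x)}\Psi_{1,\chi_{1}(x)}$. If $k$ and $l$ are the least and the largest index for which $\chi_{j}(x)>0$, repeated use of (\ref{Psi}) gives
\[
R_{t}(W)\subset R_{t}(W^{\rho_{l+1}})\subset\inter\Psi_{l,\chi_{l}(x)}\cdots\Psi_{k,\chi_{k}(x)}R_{t}(W^{\rho_{k}}).
\]
Since $\rho_{k}\leq\rho(x)$, the assertion follows.
\end{proof}

\section{The connecting lemma\label{Section4}}

Throughout this section $m\geq1$, and $X$ is complete and has no fixed points. We fix $r\geq1$ and $\alpha\in\PM$ and construct a system in $\mathcal{N}_{r}(X,\alpha)$.

Choose a smooth function $\eta>0$ with $(X_{0},(1+\eta)X_{1},\ldots,(1+\eta)X_{m})\in\mathcal{N}_{r}(X,\alpha/2)$. The open cones
\[
\mathcal{K}_{x}=\{w\in V\mid w_{0}>0,\ (w_{1},\ldots,w_{m})\in w_{0}(1+\eta(x))\inter\Omega\}
\]
contain $W:=\{1\}\times\Omega$, and together they form an open subset of $M\times V$. Choose $\rho\in\PM$ with $W^{\rho(x)}\subset\mathcal{K}_{x}$. Put
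\[
K=2r+1,\qquad q=6r+13,
\]
and let $\Phi_{x}$ be given by Theorem \ref{Theorem_nil}. Fix an immersion $\theta=(\theta_{1},\ldots,\theta_{\ell}):M\rightarrow\R^{\ell}$ with $\theta_{1}\equiv1$. The gradients $Y_{j}$ of the $\theta_{j}$ span every tangent space. Finally fix pairwise distinct positive integers $k_{ij}$ for $0\leq i\leq m$ and $1\leq j\leq\ell$.

A \emph{scale function} is a smooth function $\sigma:M\rightarrow(0,1]$ with $|\nabla^{k}\sigma|\leq1$ for $k\leq r+1$. It determines phases $\Theta_{a}$ and frequencies $\omega_{a}(x)\in V^{\ast}$ by
\[
\Theta_{a}=\sigma^{-5}\theta_{a},\qquad\omega_{a}(x)w=(X_{w}\Theta_{a})(x),\qquad a=1,\ldots,\ell.
\]
We regard $\omega(x)$ as a linear map $V\rightarrow\R^{\ell}$ with $|\omega|^{2}=\sum_{a}|\omega_{a}|^{2}$. For $w\in V$ define a smooth vector field, linear in $w$, by
\begin{equation}
\widehat{X}_{w}(x)=\sum_{j=1}^{K}\sigma^{4(j-1)}X_{(\Phi_{x}w)^{(j)}}(x)+\sigma^{q}\sum_{a,i,j}2^{-a}|\omega_{a}|^{2}w_{i}\cos(k_{ij}\Theta_{a})Y_{j}(x), \label{perturbation}
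\end{equation}
where all functions are evaluated at $x$. The perturbed system is
\[
X^{\sigma}=(\widehat{X}_{e_{0}},(1+\eta)\widehat{X}_{e_{1}},\ldots,(1+\eta)\widehat{X}_{e_{m}}).
\]
The brackets in (\ref{perturbation}) act on the time scale $\sigma^{4}$, and the oscillation is faster.

\begin{lemma}
\label{Lemma_estimates}On every compact subset of $M$, with constants independent of the scale function,
\begin{equation}
|\nabla^{k}\Theta|=O(\sigma^{-5-k})\ (k\leq r+1),\quad|\nabla^{k}\omega|=O(\sigma^{-6-k})\ (k\leq r),\quad|\omega|\geq c\sigma^{-5} \label{estimates}
\end{equation}
for some $c>0$. If $\sigma$ is sufficiently Whitney $C^{r}$-small, then $X^{\sigma}\in\mathcal{N}_{r}(X,\alpha)$.
\end{lemma}

\begin{proof}
The upper bounds follow from the product and chain rules. We have $d\Theta_{a}-\theta_{a}\,d\Theta_{1}=\sigma^{-5}d\theta_{a}$. This gives the lower bound, since $\theta$ is an immersion and $X$ has no fixed points.

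The term $j=1$ of the first sum in (\ref{perturbation}) is $X_{w}$. The derivatives of order at most $r$ of its other terms are $O(\max_{k\leq r}|\nabla^{k}\sigma|)$. The second sum is $O(\sigma^{q-12})$, and each derivative costs at most a factor $\sigma^{-6}$. So its derivatives of order at most $r$ are $O(\sigma^{q-12-6r})=O(\sigma)$. Applying these bounds on a locally finite compact cover proves the last assertion.
\end{proof}

The oscillating term leads to the following integrals. Let vectors $\bar{Y}_{1},\ldots,\bar{Y}_{\ell}$ span $\R^{n}$, and let linear maps $\omega^{\nu}:V\rightarrow\R^{\ell}$ converge to $\bar{\omega}=(\bar{\omega}_{1},\ldots,\bar{\omega}_{\ell})\neq0$. Let $\Lambda_{\nu}\rightarrow\infty$, and let $\vartheta^{\nu}\in\R^{\ell}$ be arbitrary. Define linear maps $P(\vartheta):V\rightarrow\R^{n}$ and, for $w:[0,b]\rightarrow V$, vectors $I_{\nu}(w)$ by
\begin{align}
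P(\vartheta)w&=\sum_{a,i,j}2^{-a}|\bar{\omega}_{a}|^{2}w_{i}\cos(k_{ij}\vartheta_{a})\bar{Y}_{j},\nonumber\\
I_{\nu}(w)&=\int_{0}^{b}P\left(\vartheta^{\nu}+\Lambda_{\nu}\omega^{\nu}\int_{0}^{t}w\right)w(t)\,dt. \label{I}
\end{align}
Call $w\in V$ \emph{nonresonant} if it is not annihilated by any nonzero functional of the form $k\bar{\omega}_{a}+k'\bar{\omega}_{b}$ with $k,k'\in\mathbb{Z}$. The nonresonant vectors are dense in $V$.

\begin{lemma}
\label{Lemma_oscillation}(i) An interval on which $w(t)$ equals a fixed nonresonant vector contributes $O(1/\Lambda_{\nu})$ to $I_{\nu}(w)$, uniformly in the interval and in the other values of $w$.

(ii) Let $w^{0}$ be nonresonant, let $\mathcal{B}$ be a closed ball around $w^{0}$, and let $h>0$. There are $c>0$ and controls $w_{\zeta}^{\nu}:[0,h]\rightarrow\mathcal{B}$, continuous in $(t,\zeta)$ for $\zeta$ in the closed unit ball of $\R^{n}$, such that
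\[
\langle\zeta,I_{\nu}(w_{\zeta}^{\nu})\rangle\geq c\text{ for }|\zeta|=1\text{ and all large }\nu.
\]
\end{lemma}

\begin{proof}
(i) Only indices with $\bar{\omega}_{a}\neq0$ contribute. For these, the phase moves with constant speed $\Lambda_{\nu}\omega_{a}^{\nu}w$, and $\omega_{a}^{\nu}w\rightarrow\bar{\omega}_{a}w\neq0$.

(ii) Define $\Gamma(\vartheta):V\rightarrow\R^{n}$ by
\begin{align*}
\Gamma(\vartheta)\xi&=DP(\vartheta)[\bar{\omega}\xi]\,w^{0}-DP(\vartheta)[\bar{\omega}w^{0}]\,\xi\\
&=\sum_{a,i,j}2^{-a}|\bar{\omega}_{a}|^{2}k_{ij}\sin(k_{ij}\vartheta_{a})\lambda_{ai}(\xi)\bar{Y}_{j},
\end{align*}
where $\lambda_{ai}(\xi)=(\bar{\omega}_{a}w^{0})\xi_{i}-w_{i}^{0}\,\bar{\omega}_{a}\xi$.

\textbf{Claim:} For all $\vartheta\in\R^{\ell}$ and $\zeta\neq0$ the function $t\mapsto\Gamma(\vartheta+t\bar{\omega}w^{0})^{\top}\zeta$ does not vanish identically.

Choose $b$ with $|\bar{\omega}_{b}|$ maximal. Since $\dim V\geq2$, some coordinate $\xi\mapsto\xi_{i}$ is not a multiple of $\bar{\omega}_{b}$, and then $\lambda_{bi}\neq0$. Among the pairs $(i,j)$ with $\langle\zeta,\bar{Y}_{j}\rangle\lambda_{bi}\neq0$ take the one with the largest $k_{ij}$. Consider a nonzero term $(a,i',j')$ of the function which has the same frequency $\kappa=|k_{ij}\bar{\omega}_{b}w^{0}|$ as the term $(b,i,j)$. Nonresonance gives $k_{i'j'}\bar{\omega}_{a}=\pm k_{ij}\bar{\omega}_{b}$. So $\lambda_{ai'}$ is a multiple of $\lambda_{bi'}$, which implies $k_{i'j'}\leq k_{ij}$. Since also $|\bar{\omega}_{a}|\leq|\bar{\omega}_{b}|$, we obtain $(i',j')=(i,j)$ and $\bar{\omega}_{a}=\pm\bar{\omega}_{b}$. The terms with frequency $\kappa$ therefore add up to a nonzero vector times $\sum2^{-a}\sin(\kappa t+\phi_{a})$, where $a$ runs through a nonvoid finite set. The largest amplitude exceeds the sum of the others, and the claim follows.

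By analyticity the squared norm of the function in the claim has positive integral over $[0,1]$. By periodicity and compactness this integral has a positive lower bound for all $\vartheta$ and $|\zeta|=1$. The same holds with $\omega^{\nu}w^{0}$ in place of $\bar{\omega}w^{0}$ for large $\nu$. Put $\vartheta(t)=\vartheta^{\nu}+t\Lambda_{\nu}\omega^{\nu}w^{0}$. Summing over intervals of length $1/\Lambda_{\nu}$, we find $c_{0}>0$ with
\[
\int_{0}^{h}|\Gamma(\vartheta(t))^{\top}\zeta|^{2}dt\geq c_{0}\text{ for }|\zeta|=1\text{ and large }\nu.
\]
For $\mu>0$ define
\[
\xi(t)=\mu\left(\Gamma(\vartheta(t))-\Gamma(\vartheta(0))\right)^{\top}\zeta,\qquad w_{\zeta}^{\nu}=w^{0}+\dot{\xi}/\Lambda_{\nu}.
\]
Both $\xi$ and $\dot{\xi}/\Lambda_{\nu}$ are $O(\mu)$ uniformly in $\nu$. The argument of $P$ in (\ref{I}) is $\vartheta+\omega^{\nu}\xi$, hence
\[
I_{\nu}(w_{\zeta}^{\nu})=\int_{0}^{h}\left(P(\vartheta)w^{0}+DP(\vartheta)[\omega^{\nu}\xi]\,w^{0}+P(\vartheta)\dot{\xi}/\Lambda_{\nu}\right)dt+O(\mu^{2}).
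\]
The first term contributes $o(1)$ by (i). After integration by parts in the third term, the other two contribute $\int_{0}^{h}\Gamma(\vartheta)\xi\,dt+o(1)$. As in (i), $\int_{0}^{h}\Gamma(\vartheta)\,dt\rightarrow0$. Therefore
\[
\langle\zeta,I_{\nu}(w_{\zeta}^{\nu})\rangle=\mu\int_{0}^{h}|\Gamma(\vartheta)^{\top}\zeta|^{2}dt+O(\mu^{2})+o(1),
\]
and a sufficiently small fixed $\mu$ proves (ii).
\end{proof}

Now we can realize one short piece of trajectory followed by a jump.

\begin{proposition}
\label{Proposition_block}For every compact $C\subset M$ there is $s_{C}>0$ with the following property. Let $\sigma$ be a scale function, $X'\in\mathcal{N}_{0}(X^{\sigma},\sigma^{q})$, and $x\in C$ with $\sigma(x)<s_{C}$. Suppose that $u\in\U$, $T>0$ and $y\in M$ satisfy
\begin{equation}
1\leq\int_{0}^{T}\sigma(\varphi(t,x,u))^{-4}dt\leq2,\qquad d(\varphi(T,x,u),y)<\sigma(\varphi(T,x,u))^{q}. \label{block}
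\end{equation}
Then $y=\varphi'(T,x,u')$ for some $u'\in\U$.
\end{proposition}

\begin{proof}
Otherwise there are counterexamples $(\sigma_{\nu},X_{\nu}',x_{\nu},u_{\nu},T_{\nu},y_{\nu})$ with $x_{\nu}\rightarrow x_{\ast}$ and $\sigma_{\nu}(x_{\nu})\rightarrow0$. We work in a chart around $x_{\ast}$, pass to subsequences when necessary, and often suppress $\nu$. Put
\[
s=\sigma(x_{\nu}),\quad\tau=s^{4},\quad\delta=s^{q}|\omega(x_{\nu})|^{2},\quad\Lambda_{\nu}=\tau|\omega(x_{\nu})|,\quad\omega^{\nu}=\omega(x_{\nu})/|\omega(x_{\nu})|.
\]
By (\ref{estimates}), $\delta$ lies between positive multiples of $s^{6r+3}$ and $s^{6r+1}$, and
\begin{equation}
\Lambda_{\nu}\rightarrow\infty,\qquad\tau^{K}=o(\delta),\qquad s^{q}=o(\tau\delta). \label{orders}
\end{equation}
We may assume $\omega^{\nu}\rightarrow\bar{\omega}\neq0$. Define $P$ and $I_{\nu}$ with $\bar{Y}_{j}=Y_{j}(x_{\ast})$ and $\vartheta^{\nu}=\Theta(x_{\nu})$. Write $\Phi=\Phi_{x_{\ast}}$, $\mathcal{K}=\mathcal{K}_{x_{\ast}}$, and $F_{\nu}=F_{x_{\nu},\tau}$ for the map from Lemma \ref{Lemma_Chen}.

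At distance $O(\tau)$ from $x_{\nu}$ one has $\sigma=s(1+o(1))$. So (\ref{block}) allows us to assume $T_{\nu}/\tau\rightarrow t_{\ast}\in[1,2]$. Let $g_{\nu}\in N$ be the end point for the velocity $(1,u_{\nu}(\tau t))$, $0\leq t\leq T_{\nu}/\tau$. Since $W$ is compact and convex, we may assume $g_{\nu}\rightarrow g_{\ast}\in R_{t_{\ast}}(W)$. Lemma \ref{Lemma_Chen}, (\ref{block}) and (\ref{orders}) give
\begin{equation}
y_{\nu}=F_{\nu}(g_{\nu})+o(\tau\delta). \label{target}
\end{equation}

\textbf{Step 1: End points of the perturbed system.} For measurable $w:[0,b]\rightarrow V$ let $x(t)$ solve
\begin{equation}
\dot{x}=\tau\Big(w_{0}X_{0}'(x)+\frac{1}{1+\eta(x)}\sum_{i=1}^{m}w_{i}X_{i}'(x)\Big),\quad x(0)=x_{\nu}. \label{rescaled}
\end{equation}
The following estimates are uniform for bounded $b$ and $\Vert w\Vert_{\infty}$. Within distance $s/2$ of $x_{\nu}$ the right-hand side is $\tau\widehat{X}_{w}+O(\tau s^{q})$, and $\widehat{X}_{w}=X_{w}+O(\tau)$. Hence
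\[
x(t)=x_{\nu}+\tau\int_{0}^{t}X_{w(t')}(x_{\nu})\,dt'+O(\tau^{2}).
\]
Taylor's formula and (\ref{estimates}) now yield
\[
\Theta(x(t))=\vartheta^{\nu}+\Lambda_{\nu}\omega^{\nu}\int_{0}^{t}w+O(\tau^{2}s^{-7}),\qquad\omega(x(t))=\omega(x_{\nu})+O(\tau s^{-7}).
\]
Here $\tau^{2}s^{-7}=s\rightarrow0$ and $\tau s^{-7}=o(|\omega(x_{\nu})|)$. Define $v:[0,b]\rightarrow\n$ by
\[
v^{(j)}(t)=(\sigma(x(t))/s)^{4(j-1)}(\Phi_{x(t)}w(t))^{(j)}.
\]
Then $v^{(1)}=w$ and $v=\Phi w+o(1)$. By (\ref{perturbation}), equation (\ref{rescaled}) takes the form
\[
\dot{x}=\sum_{j=1}^{K}\tau^{j}X_{v^{(j)}(t)}(x)+\tau\delta\left(P\Big(\vartheta^{\nu}+\Lambda_{\nu}\omega^{\nu}\int_{0}^{t}w\Big)w(t)+o(1)\right).
\]
Compare $x(t)$ with the solution of the equation without the last term, for the same function $v$. That equation has Lipschitz constant $O(\tau)$, so the end points differ by $\tau\delta(I_{\nu}(w)+o(1))$. With Lemma \ref{Lemma_Chen} and (\ref{orders}) we obtain
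\begin{equation}
x(b)=F_{\nu}(\Sigma(v))+\tau\delta(I_{\nu}(w)+o(1)). \label{endpoint}
\end{equation}

\textbf{Step 2: Controls which adjust $\Sigma$.} Let $\mathcal{K}^{0}$ be the set of nonresonant vectors in $\mathcal{K}$, and let $\mathcal{A}\subset N$ be the semigroup generated by the elements $\exp(t\Phi w)$ with $t>0$ and $w\in\mathcal{K}^{0}$. Controls with values in $W^{\rho(x_{\ast})}$ are $L^{1}$-limits of step functions with values in $\mathcal{K}^{0}$. Hence $g_{\ast}\in\inter\overline{\mathcal{A}}$ by Theorem \ref{Theorem_nil}.

The set $\Phi\mathcal{K}^{0}$ spans a complement of $[\n,\n]$, so it generates $\n$. Theorem \ref{Theorem_cited}(i) gives a nonvoid open set $O$, arbitrarily close to $e$, which is parametrized diffeomorphically by the durations in a product of exponentials from $\mathcal{A}$. The open set $g_{\ast}O^{-1}$ lies in $\overline{\mathcal{A}}$, so it contains some $a\in\mathcal{A}$, and $g_{\ast}\in aO$. We obtain $\varrho>0$ and step controls $w_{p}$, for $p\in\n$ with $|p|\leq\varrho$, such that
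\begin{equation}
\log\Sigma(\Phi w_{p})=\log g_{\ast}+p. \label{section}
\end{equation}
They run through one fixed finite list of values in $\mathcal{K}^{0}$, with durations depending continuously on $p$. Here $\n$ carries a Euclidean norm.

\textbf{Step 3: Exact matching.} Fix $w^{0}\in\mathcal{K}^{0}$ and a closed ball $\mathcal{B}\subset\mathcal{K}$ around it. For $h\in(0,1]$ let $w$ be the control $w_{\zeta}^{\nu}$ from Lemma \ref{Lemma_oscillation}(ii), followed by $w_{p}$. With the corresponding $b$, $x$ and $v$ from Step 1 define, for $|p|\leq\varrho$ and $|\zeta|\leq1$,
\begin{align*}
H_{1}(p,\zeta)&=\log\Sigma(v)-\log g_{\nu},\\
H_{2}(p,\zeta)&=\frac{1}{\tau\delta}\left(x(b)-F_{\nu}(\Sigma(v))-y_{\nu}+F_{\nu}(g_{\nu})\right).
\end{align*}
These maps are continuous, since $w$, extended by zero, depends continuously on $(p,\zeta)$ in $L^{1}$. By (\ref{section}), $H_{1}=p+O(h)+o(1)$. Fix $h$ so small that the term $O(h)$ has norm at most $\varrho/2$. By (\ref{target}), (\ref{endpoint}) and Lemma \ref{Lemma_oscillation}(i), $H_{2}=I_{\nu}(w_{\zeta}^{\nu})+o(1)$. So for large $\nu$
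\[
\langle H_{1},p\rangle>0\text{ if }|p|=\varrho,\qquad\langle H_{2},\zeta\rangle>0\text{ if }|\zeta|=1.
\]
The linear homotopy from $(H_{1},H_{2})$ to the identity thus has no zero on the boundary of the product of the two balls. By the Brouwer degree, $(H_{1},H_{2})$ has a zero. There $\Sigma(v)=g_{\nu}$, and hence $x(b)=y_{\nu}$.

The $e_{0}$-components of $\log\Sigma(v)$ and $\log g_{\nu}$ agree, which means $\int_{0}^{b}w_{0}=T_{\nu}/\tau$. In the time $\tau\int_{0}^{t}w_{0}$, the curve $x$ is therefore a trajectory of $X'$ of duration $T_{\nu}$, with control $u_{i}'=w_{i}/(w_{0}(1+\eta(x)))$. The values of $w$ lie in a fixed compact subset of $\mathcal{K}_{x_{\ast}}$, hence in $\mathcal{K}_{x(t)}$ for large $\nu$. So $u'$ takes values in $\Omega$. This contradicts the choice of the sequence.
\end{proof}

The following theorem is the first main result.

\begin{theorem}
\label{Theorem_connect}Let $m\geq1$, let $X$ be a complete system of the form (\ref{system}) without fixed points, and let $\mathcal{N}$ be a Whitney $C^{\infty}$ neighborhood of $X$. There are $\varepsilon\in\PM$ and a nonvoid open set $\mathcal{N}'\subset\mathcal{N}$ of complete systems with the following property. For every $X'\in\mathcal{N}'$ and every controlled $(\varepsilon,1)$-chain of $X$, with points $x_{0},\ldots,x_{k}$ and times $T_{0},\ldots,T_{k-1}$, there is $u'\in\U$ with
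\[
\varphi'(T_{0}+\cdots+T_{j-1},x_{0},u')=x_{j}\text{ for }j=1,\ldots,k.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{Lemma_easy} we may assume that $\mathcal{N}=\mathcal{N}_{r}(X,\alpha)$ with $r\geq1$ and that it consists of complete systems. Take a locally finite cover of $M$ by compact sets $C_{l}$. By Lemma \ref{Lemma_estimates} there is a scale function with $X^{\sigma}\in\mathcal{N}$ and $\sigma<s_{C_{l}}$ on $C_{l}$ for all $l$. Put
\[
\varepsilon=\sigma^{q},\qquad\mathcal{N}'=\mathcal{N}\cap\mathcal{N}_{0}(X^{\sigma},\sigma^{q}).
\]
Along the trajectory $\varphi(t,x_{j},u_{j})$, $0\leq t\leq T_{j}$, the integral of $\sigma^{-4}$ is finite and at least $1$. Cut the trajectory into finitely many pieces on which this integral lies in $[1,2]$. Apply Proposition \ref{Proposition_block} to each piece, with $y=x_{j+1}$ for the last piece and with $y$ equal to the end point for the others. Concatenation of the resulting controls gives $u'$.
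\end{proof}

\section{Strong chain control sets and controllability\label{Section5}}

The connecting lemma characterizes strong chain controllability in terms of trajectories.

\begin{theorem}
\label{Theorem_closure}Let $m\geq1$, and let $X$ be a complete system of the form (\ref{system}) without fixed points. The following assertions hold in the Whitney $C^{r}$ topology for every $0\leq r\leq\infty$.

(i) A point $x$ is strongly chain controllable to $y$ if and only if, for every $T>0$, every neighborhood of $X$ contains a system which steers $x$ to $y$ in time at least $T$.

(ii) The state space $M$ is a strong chain control set if and only if $X$ lies in the closure of the controllable systems. In this case $X$ even lies in the closure of their Whitney $C^{\infty}$ interior.

(iii) Every neighborhood of $X$ contains a system $X'$ such that each strong chain control set of $X$ lies in the interior of a control set of $X'$.
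\end{theorem}

\begin{proof}
(i) For necessity apply Theorem \ref{Theorem_connect} to a controlled $(\varepsilon,\max\{1,T\})$-chain. Sufficiency is Lemma \ref{Lemma_easy}.

(ii) If $M$ is a strong chain control set, all systems in the open set $\mathcal{N}'$ of Theorem \ref{Theorem_connect} are controllable. Conversely, a controllable system steers $x$ to $y$ in arbitrarily large times, since loops can be inserted. So (i) applies to all pairs of points.

(iii) Take $\varepsilon$ and $X'\in\mathcal{N}'$ from Theorem \ref{Theorem_connect}. Let $E^{\ast}$ be a strong chain control set and $x\in E^{\ast}$. Consider the set of all $z$ for which there are controlled $(\varepsilon,1)$-chains of $X$ from $x$ to $z$ and from $z$ to $x$. It contains $E^{\ast}$, and it is open because the inequalities for the jumps are strict. Each of its points lies on a periodic trajectory of $X'$ through $x$. Hence it is contained in a control set of $X'$.
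\end{proof}

\begin{corollary}
For $m\geq1$ there is a Whitney $C^{\infty}$ open and dense subset of the complete systems on which controllability is equivalent to strong chain controllability of $M$.
\end{corollary}

\begin{proof}
Among the complete systems, the set $\mathcal{F}$ of those without fixed points is open. It is dense by transversality, since $n(m+1)>n$. Let $\mathcal{G}$ be the interior of the set of complete controllable systems. Then $\mathcal{G}\cup(\mathcal{F}\setminus\overline{\mathcal{G}})$ is open and dense. The systems in $\mathcal{G}$ have both properties, and by Theorem \ref{Theorem_closure}(ii) those in $\mathcal{F}\setminus\overline{\mathcal{G}}$ have neither.
\end{proof}

With one additional input the results apply to every complete system on a non-compact manifold, including flows.

\begin{corollary}
\label{Corollary_input}Let $M$ be non-compact, and let $X$ be a complete system with $m\geq0$, possibly with fixed points. Then the conclusions of Theorems \ref{Theorem_connect} and \ref{Theorem_closure} hold for $(X_{0},\ldots,X_{m},0)$ with control range $\Omega\times[-1,1]$. In particular, a complete vector field $X_{0}$ is strongly chain transitive on $M$ if and only if $(X_{0},0)$ lies in the Whitney $C^{\infty}$ closure of the controllable single-input systems.
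\end{corollary}

\begin{proof}
A connected non-compact manifold carries a vector field $X_{m+1}$ without zeros. After multiplying it by a small positive function, the system $(X_{0},\ldots,X_{m+1})$ is complete and lies in the given open neighborhood. It has no fixed points, and every chain of $X$ is one of its chains with $u_{m+1}=0$. Apply Theorem \ref{Theorem_connect} to this system. The proof of Theorem \ref{Theorem_closure} then remains valid.
\end{proof}

The first of the following examples applies the results to an affine system. The second shows that fixed points can be an obstruction when no input is added.

\begin{example}
Consider $\dot{x}=y$, $\dot{y}=0$, $\dot{z}=z+u$ with $\Omega=[-1,1]$. By \cite[Example 2]{CS} its strong chain control set is $E^{\ast}=\R\times\{0\}\times[-1,1]$. There are no fixed points, and the accessibility rank condition fails everywhere. By Theorem \ref{Theorem_closure}(iii), arbitrarily Whitney $C^{\infty}$-small nonlinear perturbations have a control set containing $E^{\ast}$ in its interior. Since $\mathcal{N}'$ is open, Whitney's approximation theorem allows us to choose them real analytic.
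\end{example}

\begin{example}
Consider $\dot{x}=ux$ on $\R$ with $\Omega=[-1,1]$. For $u=0$ every point is an equilibrium, so $\R$ is a strong chain control set. If $|X_{1}'(x)-x|<1$ for all $x$, then $X_{1}'$ has a zero $p$. The velocity at $p$ is $X_{0}'(p)$ for every control. Hence $[p,\infty)$ or $(-\infty,p]$ is forward invariant, and $X'$ is not controllable. We do not know whether fixed points can also be an obstruction in Theorem \ref{Theorem_closure}(ii) when $n\geq2$.
\end{example}

\section{Failure of the $C^{1}$ closing lemma without inputs\label{Section6}}

In Pugh's proof of the closing lemma the perturbation is spread along a long piece of orbit. If an orbit tends to infinity in both time directions, a Whitney neighborhood can bound the total effect of all perturbations along it. In effect only one map close to the identity is then available. We first construct a pattern of returns which no such map can close. As in Gutierrez \cite{Gut}, the pattern has bounded geometry at all scales. Here it is built from the binary adding machine.

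Let $S$ be the set of numbers with decimal expansion
\[
0.d_{1}\ldots d_{g}333\ldots,\qquad g\geq1,\ d_{l}\in\{0,1\},
\]
and let $S_{0}$ consist of those for which some $d_{l}$ is $0$. Define $f:S_{0}\rightarrow S$ by keeping $g$ and adding $1$ to the binary number $\sum_{l}d_{l}2^{l-1}$. This map is injective and has no periodic points. If $x,x'\in S$ agree in the first $l-1$ digits and $e$ is the difference of their $l$-th digits, then
\begin{equation}
|x-x'-10^{-l}e|\leq\tfrac{1}{3}10^{-l}. \label{digits}
\end{equation}
Hence all points of $S$ are isolated, and $|f(x)-x|\geq1/15$ for $x\in S_{0}$.

\begin{lemma}
\label{Lemma_adding}There is no periodic sequence $(x_{i})_{i\in\mathbb{Z}}$ in $S_{0}$ for which the numbers $v_{i}=x_{i+1}-f(x_{i})$ satisfy
\[
|v_{i}|\leq\tfrac{1}{125},\qquad|v_{i}-v_{j}|\leq\tfrac{1}{125}|f(x_{i})-f(x_{j})|\text{ for all }i,j.
\]
\end{lemma}

\begin{proof}
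Suppose that there is one, and put $y_{i}=f(x_{i})$. Not all $v_{i}$ vanish. Let $l$ be the first position at which $y_{i}$ and $x_{i+1}$ differ for some $i$, say for $i=0$. By (\ref{digits}), $l\geq2$. Denote the $l$-th digits of $y_{i}$ and $x_{i+1}$ by $b_{i}$ and $b_{i}+e_{i}$, so that $e_{0}\neq0$. Put $P=2^{l-2}$.

The first $l-1$ digits of $y_{0}$ contain no $3$, since otherwise $y_{0}=x_{1}$. By the choice of $l$, the first $l-1$ digits of $y_{0},y_{1},\ldots$ therefore represent consecutive residues modulo $2P$. So $y_{i}$ and $y_{i+P}$ agree in the first $l-2$ digits, and $|y_{i}-y_{i+P}|\leq\frac{1}{3}10^{2-l}$. With (\ref{digits}) we find
\[
|e_{i}-e_{i+P}|\leq\tfrac{2}{3}+10^{l}|v_{i}-v_{i+P}|\leq\tfrac{2}{3}+\tfrac{100}{375}<1.
\]
Thus $e_{i+P}=e_{i}$ for $i\geq0$. A nonzero difference of two elements of $\{0,1,3\}$ determines both of them. Hence $b_{0}=b_{P}=b_{2P}$.

We have $b_{i+1}=b_{i}+e_{i}+c_{i}$, where $c_{i}$ is the change of the $l$-th digit of $x_{i+1}$ under $f$. If the first $l-1$ digits of $x_{i+1}$ all equal $1$, its $l$-th digit is not $3$, because $x_{i+1}\in S_{0}$, and then $c_{i}=\pm1$. Otherwise $c_{i}=0$. So exactly one of $c_{0},\ldots,c_{2P-1}$ is nonzero. This contradicts
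\[
\sum_{i=0}^{P-1}c_{i}=-\sum_{i=0}^{P-1}e_{i}=-\sum_{i=P}^{2P-1}e_{i}=\sum_{i=P}^{2P-1}c_{i}.\qedhere
\]
\end{proof}

A point $p$ is nonwandering for a flow $\phi$ if there are $p_{k}\rightarrow p$ and $t_{k}\rightarrow\infty$ with $\phi(t_{k},p_{k})\rightarrow p$. Such a point is strongly chain recurrent: for large $k$, the points $p,\phi(T,p_{k}),p$ and the times $T,t_{k}-T$ form an $(\varepsilon,T)$-chain. The second main result is the following.

\begin{theorem}
\label{Theorem_counter}For every $n\geq4$ there are a complete smooth vector field on $\R^{n}$ for which the origin is nonwandering, and a Whitney $C^{1}$ neighborhood of it in which no $C^{1}$ vector field has a zero or a periodic orbit.
\end{theorem}

\begin{proof}
We use coordinates $(t,y)\in\R\times\R^{n-1}$ and the maximum norm, and we identify $\R^{3}$ with $\R^{3}\times\{0\}\subset\R^{n-1}$. Put $\kappa=10^{-3}$.

\textbf{Step 1: The vector field.} For $x\in S_{0}$ choose pairwise distinct numbers $L_{x}\in\{10,20,\ldots\}$, and put
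\[
\rho_{x}=\tfrac{\kappa}{4}\min\{\dist(x,S\setminus\{x\}),\dist(f(x),S\setminus\{f(x)\})\}\leq\tfrac{\kappa}{12}.
\]
With $L=L_{x}$, let $\gamma_{x}\subset\R^{3}$ be the polygonal arc with successive vertices
\begin{gather*}
(x,0,0),\ (x,L,0),\ (x,L,2),\ (x,L,L),\\
(f(x),L,L),\ (f(x),2,L),\ (f(x),0,L),\ (f(x),0,0).
\end{gather*}
Let $\gamma_{x}^{+}$ consist of the first two edges, $\gamma_{x}^{-}$ of the last two, and $\gamma_{x}^{0}$ of the other three. The arc $\gamma_{x}^{0}$ has distance at least $2$ from $\gamma_{x'}$ for $x'\neq x$, and $\gamma_{x}^{+}$ has distance at least $1/15$ from $\gamma_{x}^{-}$.

Choose a smooth function $g_{x}$ on $\R^{n-1}$ which equals $\pm L_{x}$ on the $2\kappa$-neighborhood of $\gamma_{x}^{\pm}$. Define
\[
G_{x}(t,y)=t-g_{x}(y),\qquad B_{x}=\{(t,y)\mid\dist(y,\gamma_{x})\leq\rho_{x},\ |G_{x}(t,y)|\leq1\}.
\]
Replacing $\gamma_{x}$ by its three parts gives sets $B_{x}^{+},B_{x}^{0},B_{x}^{-}$ with union $B_{x}$. On $B_{x}^{\pm}$ one has $|t\mp L_{x}|\leq1$. Hence the compact sets $B_{x}$, which we call boxes, are pairwise disjoint. They are locally finite, since the points of $B_{x}$ have norm at least $L_{x}-1$.

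Choose a smooth vector field $Y_{x}$ on $\R^{n-1}$, supported in the $\rho_{x}$-neighborhood of $\gamma_{x}$, whose time-one map sends $(x,0,0)$ to $(f(x),0,0)$. Let $\chi\geq0$ be smooth, supported in $(-1,1)$, with integral $1$. Define
\[
X=\partial_{t}+\sum_{x\in S_{0}}\chi(G_{x})\left((Y_{x}g_{x})\,\partial_{t}+Y_{x}\right).
\]
This smooth vector field equals $\partial_{t}$ outside the boxes, and $XG_{x}=1$ on $B_{x}$.

For $x\in S_{0}$, the orbit starting at $t=0$, $y=(x,0,0)$ first meets a box when it enters $B_{x}$ at $t=L_{x}-1$. It leaves $B_{x}$ at $t=1-L_{x}$, $y=(f(x),0,0)$, and then returns to $t=0$. This takes time $2L_{x}$. Start with the element of $S$ given by $d_{1}=\cdots=d_{g}=0$. After $2^{g-1}$ returns we reach the element given by $d_{1}=\cdots=d_{g-1}=0$, $d_{g}=1$. Both tend to $0$ for $g\rightarrow\infty$, so the origin is nonwandering.

\textbf{Step 2: The neighborhood.} Choose a continuous function $\beta:\R\rightarrow(0,\infty)$ with
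\[
\int_{\R}\beta\leq\frac{\kappa}{2},\qquad\int_{|t|\geq L_{x}-1}\beta\leq\rho_{x}\text{ for all }x\in S_{0}.
\]
Write a perturbation as $X'=X+E$, with components $E=(E^{t},E^{y})$. On a Whitney $C^{1}$ neighborhood of $X$ the following conditions hold:

(a) $|E^{t}|<1/2$, and $\widetilde{E}=E^{y}/(1+E^{t})$ satisfies $\Vert\widetilde{E}\Vert\leq\beta(t)$ and $\Vert\partial_{y}\widetilde{E}\Vert\leq\beta(t)$;

(b) $|dg_{x}(E^{y})|<1/2$ wherever $\dist(y,\gamma_{x}^{0})\leq2\kappa$.

\noindent For (b) note that these closed sets form a locally finite family. Since $g_{x}$ is constant near $\gamma_{x}^{+}$ and near $\gamma_{x}^{-}$, it follows that
\begin{equation}
X'G_{x}>0\text{ if }\dist(y,\gamma_{x})<2\kappa\text{ and }(t,y)\notin B_{x'}\text{ for all }x'\neq x. \label{Lyapunov}
\end{equation}
Outside the boxes $t$ has positive derivative. So $X'$ has no zeros.

A \emph{flight} is a segment of an orbit of $X'$ which begins and ends in boxes and meets no box in between. It lies on the graph of an entire solution $y(t)$ of $dy/dt=\widetilde{E}(t,y)$. By (a), such a solution varies by at most $\kappa/2$ and has limits $p=y(-\infty)$ and $q=y(+\infty)$. For two solutions Gronwall's inequality gives
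\begin{equation}
\Vert(q-p)-(q'-p')\Vert\leq(e^{\kappa/2}-1)\Vert p-p'\Vert\leq\kappa\Vert p-p'\Vert. \label{scattering}
\end{equation}

\textbf{Step 3: Flights between different boxes.} Consider a flight from $B_{x}$ to $B_{x'}$ with $x'\neq x$. Since $y$ varies by at most $\kappa/2$, it neither begins in $B_{x}^{0}$ nor ends in $B_{x'}^{0}$. It cannot lead from $B_{x}^{+}$ to $B_{x'}^{-}$, because $t$ increases. A flight from $B_{x}^{+}$ to $B_{x'}^{+}$ lies in $t\geq L_{x}-1$ and would give $|x-x'|\leq2\rho_{x}+\rho_{x'}$. A flight from $B_{x}^{-}$ to $B_{x'}^{-}$ lies in $t\leq1-L_{x'}$ and would give $|f(x)-f(x')|\leq\rho_{x}+2\rho_{x'}$. Both inequalities contradict the choice of the radii.

So the flight leads from $B_{x}^{-}$ to $B_{x'}^{+}$. Then $y_{2},y_{3}\leq3$ along it. Hence it begins over the $\rho_{x}$-neighborhood of the last edge of $\gamma_{x}$ and ends over the $\rho_{x'}$-neighborhood of the first edge of $\gamma_{x'}$. By the choice of $\beta$ its limits satisfy
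\begin{equation}
\begin{aligned}
&|p_{1}-f(x)|\leq2\rho_{x},&&|p_{k}|\leq2\rho_{x}\text{ for }k\neq1,3,\\
&|q_{1}-x'|\leq2\rho_{x'},&&|q_{3}|\leq2\rho_{x'}.
\end{aligned} \label{limits}
\end{equation}

\textbf{Step 4: There is no periodic orbit.} A periodic orbit of $X'$ meets finitely many boxes, and at least one. If it meets only $B_{x}$, then $\dist(y,\gamma_{x})<2\kappa$ along it, contrary to (\ref{Lyapunov}). So from every box which it meets there is a flight to another such box. We obtain pairwise distinct points $x_{i}\in S_{0}$, indexed cyclically, and flights from $B_{x_{i}}$ to $B_{x_{i+1}}$ with limits $p^{i},q^{i}$.

For two different indices $i,j$ put
\[
a=|f(x_{i})-f(x_{j})|>0,\qquad b=|x_{i+1}-x_{j+1}|>0,\qquad D=\Vert p^{i}-p^{j}\Vert.
\]
The choice of the radii gives $2\rho_{x_{i}}+2\rho_{x_{j}}\leq\kappa a$ and $2\rho_{x_{i+1}}+2\rho_{x_{j+1}}\leq\kappa b$. From (\ref{scattering}) and (\ref{limits}) we obtain
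\[
b\leq(1+\kappa)D+\kappa b,\qquad D\leq\max\{(1+\kappa)a,\ \kappa b+\kappa D\},
\]
where the second entry of the maximum bounds $|p_{3}^{i}-p_{3}^{j}|$. The first inequality gives $b\leq2D$. Then $\kappa b+\kappa D<D$, so $D\leq2a$ and $b\leq4a$. Consequently the numbers $v_{i}=x_{i+1}-f(x_{i})$ satisfy
\[
|v_{i}-v_{j}|\leq\kappa(D+a+b)\leq7\kappa a,\qquad|v_{i}|\leq\tfrac{\kappa}{2}+2\rho_{x_{i}}+2\rho_{x_{i+1}}\leq\kappa.
\]
Since $7\kappa<1/125$, this contradicts Lemma \ref{Lemma_adding}.

Finally multiply $X$ by a smooth function with values in $(0,1]$ which makes it bounded, hence complete. This multiplication is a homeomorphism in the Whitney $C^{1}$ topology. It preserves orbits and does not shorten return times, so both properties persist.
\end{proof}

\begin{remark}
By Corollary \ref{Corollary_input}, the same vector field has a periodic controlled trajectory through the origin after an arbitrarily Whitney $C^{\infty}$-small perturbation which includes one input. Theorem \ref{Theorem_counter} does not settle the case of $\R^{3}$. Nor does it decide whether, for Whitney $C^{1}$-generic vector fields, the zeros and periodic orbits are dense in the strong chain recurrent set.
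\end{remark}

\end{document}
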